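# Learning Fractal Bargains Using Satisficing With Trembles

Claude

*Autonomous unpublished manuscript*

## Abstract

Satisficing agents can learn near pareto efficient play from their own payoffs alone, and this has been described as a form of Nash bargaining. In this paper, we ask which bargain they actually strike. For the S-Algorithm with Trembles of Crandall and Goodrich, we find the limiting long-run distribution of payoffs, for any number of agents, in a class of games that includes contract games and large random games. The algorithm selects no bargaining solution. The distribution has no atoms, and it is singular with respect to surface measure on the pareto frontier. When two agents divide a dollar, the distribution function of a share is Minkowski's question-mark function. When three agents do so, the divisions fill out the Rauzy gasket. An exact fairness law holds nonetheless: the geometric means of the agents' gains stand in the Kalai–Smorodinsky proportions.

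## Introduction

A game with conflicting interests has many pareto efficient outcomes. An agent who is told only that a learning algorithm will find one of them still does not know what it will receive.

Crandall and Goodrich (2004) study two algorithms for agents that observe only their own payoffs. In the S-Algorithm, an agent repeats an action that meets its aspiration, otherwise plays at random, and slowly moves its aspiration toward its payoffs. In the S-Algorithm with Trembles (SAwT), a satisfied agent occasionally resets its aspiration to just above its highest payoff. In two symmetric games, SAwT was observed to play close to the Nash bargaining solution computed by Littman and Stone (2003). The authors call its outcomes fair, but do not determine them.

In this paper, we determine them for games that offer a fine range of compromises and in which any agent can force the fallback position by randomizing. Consider dividing a dollar. After a tremble, one agent aspires to the whole dollar and the others aspire to their current shares. All aspirations then shrink in proportion until they are compatible. A tremble by agent 1 therefore has the effect

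$$(x_1,x_2,\ldots,x_n)\mapsto\frac{(1,x_2,\ldots,x_n)}{2-x_1}.$$

For two agents, maps of this form generate the Farey fractions. For three, they generate the Rauzy gasket.

We prove that SAwT follows such maps, for general convex frontiers and unequal tremble rates, and that they have a unique stationary distribution. We show that this distribution is always singular. We then derive the fairness guarantees that it provides. Finally, we show that in random $n$-agent games, time-averaged payoffs can fall short of the frontier by a factor of order $\sqrt n$, even though almost every iteration is nearly efficient.

## Related Literature

Aspiration learning with trembles is due to Karandikar *et al.* (1998), who treat two-agent, two-action games. The S-Algorithm is due to Stimpson and Goodrich (2003). Napel (2003) analyzes a two-action ultimatum game and finds numerically that frequent, large trembles benefit an agent. The closest general result is that of Chasparis, Arapostathis, and Shamma (2013). For a related rule, they reduce the rare-tremble limit to a finite Markov chain, prove efficiency in coordination games, and prove fairness in symmetric ones. We also study the chain of outcomes between trembles. We compute its limiting transitions and stationary distribution on a whole frontier, with no symmetry assumption.

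Other learning rules are known to select particular solutions. These include the Nash solution (Young 1993), the Kalai–Smorodinsky solution in contract games (Young 1998), the egalitarian solution (Hwang *et al.* 2018), the equal split (Nax 2015), and the maximizer of total payoff (Marden, Young, & Pao 2014). We know of no earlier bargaining dynamic that has been shown to have a singular continuous limit.

The two fractals are classical. Minkowski's function is studied by Salem (1943), and it appears as a stationary distribution for random matrix products in Chassaing, Letac, and Mora (1984). The Rauzy gasket comes from Arnoux and Rauzy (1991). Its Hausdorff dimension is less than two (Avila, Hubert, & Skripchenko 2016) and was identified by Jurga (2023) and Jiao *et al.* (2023). For general frontiers our maps are not projective, so the theory of matrix products does not apply. We use two other standard tools, Hilbert's projective metric (Lemmens & Nussbaum 2012) and backward iteration (Diaconis & Freedman 1999).

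## Terms and Definitions

The number of agents $n\ge2$ is fixed. The finite set of joint actions is $A=A_1\times\cdots\times A_n$. The payoff vector of $a\in A$ is $u(a)$, and $l_i=\min_a u_i(a)$. Inequalities between vectors hold coordinatewise, and $\|\cdot\|$ is the maximum norm. We write $\mathbf 1=(1,\ldots,1)$, $e_i$ for a unit vector, and $(c,x_{-i})$ for $x$ with its $i$th coordinate replaced by $c$.

Both algorithms commute with positive affine changes of an agent's payoff scale. We therefore place each agent's fallback position at 0 and its best payoff at 1.

**Definition 1 - Bargaining Problem** A bargaining problem is a closed convex set $K\subset\mathbb R^n$ such that $K-\mathbb R^n_+=K$, the origin is interior to $K$, and $\sup_{x\in K}x_i=1$ for each $i$. Its *gauge* and *frontier* are

$$N(x)=\inf\{c>0:x\in cK\},\qquad F=\{x\ge0:N(x)=1\}.$$

We require that the frontier be strictly pareto efficient: if $x\in F$, $y\in K$, and $y\ge x$, then $y=x$. The problem is *tight* if every $e_i$ lies in $K$.

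The gauge is convex, positively homogeneous, and nondecreasing, and $K=\{N\le1\}$. It satisfies $N(x)\ge\max_i x_i$, and it is strictly increasing in each coordinate on $\mathbb R^n_+$. The frontier is a compact subset of $[0,1]^n$. Let $F^+$ be the set of its strictly positive points, and let $b=N(\mathbf 1)$.

**Definition 2 - Bargaining Solutions** The *Nash solution* with positive weights $p_i$ maximizes $\prod_i x_i^{p_i}$ on $F$ (Nash 1950). The *KS solution* is $\mathbf 1/b$. For tight problems this is the solution of Kalai and Smorodinsky (1975), and otherwise it is the variant of Kalai and Rosenthal (1978).

**Definition 3 - Approximating Games** A *line* is the set of joint actions obtained by varying one agent's action and fixing the rest. A sequence of games *approximates* $K$ if there are constants $B\ge2$ and $\theta\in(0,1)$, and numbers $\delta\to0$, for which the following hold.

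- **(G1)** Every payoff vector lies in $K$ and in the cube $Q=[-B,B]^n$. For every $x\in K$, some $a$ has $u(a)\ge x-\delta\mathbf 1$.
- **(G2)** The average of $u$ over any line has norm at most $\delta$.
- **(G3)** At least a fraction $\theta$ of every line consists of *breakdowns*, meaning joint actions with $u_i(a)\le\max(-\theta,l_i)$ for all $i$.

We usually suppress the index of the game, and unspecified limits are taken along the sequence. Three examples follow.

*Contract games.* Suppose $K=F-\mathbb R^n_+$. Each agent names a point from a fine finite net of $F$. If all name the same point, it is the payoff vector. Otherwise all receive 0. A line contains at most one nonzero payoff vector, so the conditions hold as the net is refined.

*Dividing a dollar.* Each agent demands a share from a fine uniform grid of $[0,1]$. Demands are paid if they sum to exactly 1, and otherwise all receive 0. The conditions hold for the same reason, and $F$ is the unit simplex.

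*Random games.* Each agent has $m$ actions. The $m^n$ payoff vectors are drawn independently from a distribution with mean 0 whose support is a convex body $U$. Suppose that $K=U-\mathbb R^n_+$ is a bargaining problem, as it is when $U$ is the Euclidean unit ball. The mean is interior to $U$, so $\Pr(u\le-\theta\mathbf 1)\ge2\theta$ for small $\theta$. Hoeffding's inequality and a union bound over the $nm^{n-1}$ lines give (G2) and (G3), and a finite net of $U$ gives (G1). By the Borel–Cantelli lemma, these games almost surely approximate $K$ as $m\to\infty$.

## The S-Algorithm in Bargaining Games

Table 1 gives both algorithms. Agents randomize independently. The S-Algorithm is the case $\eta_i=0$.

| Step | Agent $i$ at iteration $t$ |
|---|---|
| 1 | If satisfied at $t-1$, repeat the last action. Otherwise choose uniformly from $A_i$. |
| 2 | Receive $r_i^t=u_i(a^t)$. Be satisfied if and only if $r_i^t\ge\alpha_i^t$. |
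| 3 | Set $\alpha_i^{t+1}=\lambda\alpha_i^t+(1-\lambda)r_i^t$. |
| 4 | If $0\le r_i^t-\alpha_i^{t+1}<\phi_i$, then with probability $\eta_i$ reset $\alpha_i^{t+1}$ to $H_i$. |

Table 1: The S-Algorithm (steps 1–3) and SAwT (steps 1–4).

A *state* consists of the aspirations, the last joint action, and the set of satisfied agents. We consider all states with $l_i<\alpha_i\le B$ for each $i$. This condition is preserved during play. We take $\lambda\in[1/2,1)$ with

$$(1-\lambda)|A|\to0. \tag{1}$$

This is the scale of learning rates that Crandall and Goodrich use to obtain efficiency.

### Convergence to Proportional Solutions

In this subsection there are no trembles. Let $\sigma$ be the first $t\ge0$ with $r^t\ge\alpha^t$. From then on the joint action is repeated, and

$$r^t-\alpha^t=\lambda^{t-\sigma}(r^\sigma-\alpha^\sigma)\ge0. \tag{2}$$

Let $\mathcal F_t$ be the history through iteration $t$. If $1\le t\le\sigma$, some agent randomizes at $t$. Given $\mathcal F_{t-1}$, the law of $a^t$ is then a mixture of uniform distributions on lines, so (G2) and (G3) apply to it.

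We first show that aspirations relax along a ray.

**Lemma 1.** *For fixed $C$, the maximum of $\|\alpha^t-\lambda^t\alpha^0\|$ over $t\le\min\{\sigma,C/(1-\lambda)\}$ tends to 0 in probability, uniformly in the initial state.*

*Proof.* We have $\alpha^t-\lambda^t\alpha^0=(1-\lambda)\sum_{j<t}\lambda^{t-1-j}r^j$. Define the martingale

$$Z_t=(1-\lambda)\sum_{j=1}^{\min(t,\sigma)}\lambda^{-j}\big(r^j-E[r^j\mid\mathcal F_{j-1}]\big).$$

By (G2), the conditional means in this sum have norm at most $\delta$. So for $1\le t\le\sigma$,

$$\|\alpha^t-\lambda^t\alpha^0\|\le(1-\lambda)B+\delta+\|Z_{t-1}\|.$$

For $t\le C/(1-\lambda)$ we have $\lambda^{-t}\le e^{2C}$, so each coordinate of $Z_t$ has variance at most $(1-\lambda)Ce^{4C}B^2$. Doob's maximal inequality completes the proof. □

Next we show that the agents settle soon after the ray enters $K$. A very low aspiration could keep an agent from ever randomizing, so we also wait until no aspiration is far below 0. For $v\in Q$, put

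$$\bar s(v)=1\big/\max\{1,\;N(v),\;-2\min_i v_i/\theta\}.$$

This function is continuous and positive. For $0\le\varepsilon<1/4$, let $\Gamma_\varepsilon$ be the set of pairs $(v,y)\in Q\times(Q\cap K)$ such that

$$y\ge sv-\varepsilon\mathbf 1\quad\text{for some }s\in[(1-2\varepsilon)\bar s(v),\,1].$$

These sets are compact and decrease to $\Gamma_0$ as $\varepsilon\downarrow0$. For $(v,y)\in\Gamma_0$,

$$v_i\ge0\ \Rightarrow\ y_i\ge0,\qquad\qquad v\ge0\text{ and }N(v)\ge1\ \Rightarrow\ y=v/N(v). \tag{3}$$

The second implication holds because $y\ge v/N(v)\in F$ and the frontier is strictly efficient.

**Lemma 2.** *There is a constant $C$ such that, for every $\varepsilon\in(0,1/4)$, the probability that $\sigma\le C/(1-\lambda)$ and $(\alpha^0,r^\sigma)\in\Gamma_\varepsilon$ tends to 1, uniformly in the initial state.*

*Proof.* Take $C=\ln(2/\min_Q\bar s)$, and let

$$J=\{t:(1-2\varepsilon)\bar s(\alpha^0)\le\lambda^t\le(1-\varepsilon)\bar s(\alpha^0)\}.$$

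This is an interval of integers in $[1,C/(1-\lambda)]$, and $|J|\ge\varepsilon/(2(1-\lambda))-1$. Put $\zeta=\min\{\varepsilon/(3b),\theta/3\}$. We may assume that $\delta\le\zeta$ and $2B(1-\lambda)\le\zeta$.

Call $t\in J$ *open* if $t\le\sigma$ and $\|\alpha^t-\lambda^t\alpha^0\|\le\zeta$. This event belongs to $\mathcal F_{t-1}$. At an open time, $\alpha_i^t\ge-\theta/2-\zeta>-\theta$ and $\alpha_i^t>l_i$ for all $i$. A breakdown therefore dissatisfies everyone, and by (G3) one occurs with conditional probability at least $\theta$. In that case $a^{t+1}$ is uniform on $A$. Moreover,

$$N(\alpha^{t+1}+\delta\mathbf 1)\le N(\lambda^t\alpha^0+3\zeta\mathbf 1)\le1-\varepsilon+3\zeta b\le1.$$

By (G1), some joint action satisfies everyone at $t+1$. Thus, at an open time $t$, the conditional probability that $\sigma\le t+1$ is at least $\theta/|A|$.

Applying this at every second time in $J$, the probability that all of $J$ is open is at most

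$$(1-\theta/|A|)^{\lfloor(|J|-1)/2\rfloor},$$

which tends to 0 by (1). Together with Lemma 1, this shows that with probability tending to 1 we have $\sigma<\max J$ and $r^\sigma\ge\alpha^\sigma\ge\lambda^\sigma\alpha^0-\varepsilon\mathbf 1$. Take $s=\lambda^\sigma$. □

**Theorem 1.** *Suppose that $\alpha^0\to v$, where $v\ge0$ and $N(v)\ge1$. Then the S-Algorithm settles with probability tending to 1, and $r^\sigma\to v/N(v)$ in probability.*

*Proof.* By Lemma 2, every subsequential limit law of $(\alpha^0,r^\sigma)$ is carried by each $\Gamma_\varepsilon$, and hence by $\Gamma_0$. Apply (3). □

In particular, agents who begin by aspiring to their highest payoffs, and never tremble, reach the KS solution.

## Bargaining with Trembles

We now turn to SAwT. Fix thresholds $\phi_i>0$ and positive numbers $p_i$ that sum to 1. In addition to (1), assume that

$$H_i\to1,\qquad\eta_i=p_i\eta>0,\qquad\frac{\eta}{1-\lambda}\to0. \tag{4}$$

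So trembles go to about the highest payoff, and searches are short compared with the time between trembles. Crandall and Goodrich use *equal rates*, $p_i=1/n$.

Theorem 1 suggests that a tremble by agent $i$ acts through the continuous map

$$T_i:[0,1]^n\to F,\qquad T_ix=\frac{(1,x_{-i})}{N(1,x_{-i})}. \tag{5}$$

The denominator lies in $[1,b]$. The *tremble chain* applies $T_i$ with probability $p_i$, independently at each step.

### The Long-Run Distribution

We first show that the chain forgets its starting point. A *round* is the application of $T_1,\ldots,T_n$ in succession.

**Lemma 3.** *For every $\varepsilon>0$ there is an $M$ such that any composition of the maps $T_i$ containing $M$ disjoint rounds sends $[0,1]^n$ to a set of diameter at most $\varepsilon$.*

*Proof.* For positive vectors, Hilbert's projective metric is

$$d(x,y)=\ln\max_i(x_i/y_i)+\ln\max_i(y_i/x_i).$$

It is unchanged when either vector is rescaled. On $F^+$ both terms are nonnegative and all coordinates are at most 1, so $\|x-y\|\le d(x,y)$. After one round, every point lies in $F^+$ with coordinates in $[b^{-n},1]$. All distances are then at most $2n\ln b$.

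On $F^+$, the map $T_i$ agrees up to scale with $R_iv=(N(v),v_{-i})$. The map $R_i$ is order preserving and homogeneous, so it does not increase $d$. It remains to show that each further round decreases $d$.

Let $0<v\le v'$ and $\rho=N(v)/N(v')$. Then

$$R_iv=\rho\,(N(v'),v_{-i})+(1-\rho)(0,v_{-i})\le\rho R_iv'+(1-\rho)v.$$

Since $R_iv'\ge v'$, we also have $N(v)\le\rho N(R_iv')$. Convexity of $N$ now gives

$$\frac{N(R_iv)}{N(R_iv')}\le\rho+(1-\rho)\rho=1-(1-\rho)^2. \tag{6}$$

Take $x,y\in F^+$ at distance $d>0$. After exchanging them if necessary, $c=\max_i(x_i/y_i)\ge e^{d/2}$. Put $v=x$ and $v'=cy$. Then $e^{-d}v'\le v\le v'$ and $\rho\le e^{-d/2}$.

Apply $R_1,\ldots,R_n$ to both vectors. The two order relations persist. Each $R_i$ replaces the ratio $v_i/v_i'$ by the current value of $\rho$. By (6), all these values are at most $1-\kappa(d)$, where $\kappa(d)=(1-e^{-d/2})^{2^n}$. After the round, every coordinate ratio therefore lies in $[e^{-d},1-\kappa(d)]$, and the distance is at most $d-\kappa(d)$.

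Since $\kappa$ is increasing, any $M\ge1+2n\ln b/\kappa(\varepsilon)$ suffices. □

**Theorem 2.** *The tremble chain has a unique stationary distribution $\mu$, and converges to it in distribution from every starting point. Each $\ln x_i$ is $\mu$-integrable, so $\mu(F^+)=1$.*

*Proof.* Let $I_1,I_2,\ldots$ be independent with law $p$. The compact sets $T_{I_1}\cdots T_{I_j}[0,1]^n$ are nested. Rounds occur infinitely often almost surely, so by Lemma 3 these sets shrink to a point $X$. Let $\mu$ be its law.

We have $X=T_{I_1}X'$, where $X'$ has law $\mu$ and is independent of $I_1$. So $\mu$ is stationary. The chain started at $x$ has, after $j$ steps, the same law as $T_{I_1}\cdots T_{I_j}x$. This gives convergence and uniqueness.

Finally, if $j$ is the first index with $I_j=i$, then $b^{-j}\le X_i\le1$. This index has mean $1/p_i$. □

The next theorem shows that $\mu$ describes the algorithm itself.

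**Theorem 3.** *Let SAwT be played in games that approximate $K$, under (1) and (4).*

*(a) If the times $t$ satisfy $\eta t\to\infty$, then $r^t$ converges in distribution to $\mu$, for any sequence of initial states.*

*(b) For every continuous $f$ on $Q$ there are numbers $\varepsilon_k\to0$ such that, in the $k$th game and from any initial state, almost surely*

$$\limsup_{t\to\infty}\Big|\frac1t\sum_{j<t}f(r^j)-\int f\,d\mu\Big|\le\varepsilon_k.$$

*Proof.* (a) Give agent $i$ a bell that rings independently at each iteration with probability $\eta_i$. The agent trembles when its bell rings and the test in step 4 is passed. Choose $W$ with $(1-\lambda)W\to\infty$ and $\eta W\to0$.

Fix $L$. Let $\tau_0<\cdots<\tau_L$ be the last $L+1$ iterations before $t$ at which some bell rings, and put $\tau_{L+1}=t$. Read backward from $t$, the waits between rings are geometric with mean asymptotic to $1/\eta$. With probability tending to 1, therefore, these iterations exist, every gap $\tau_{j+1}-\tau_j$ exceeds $W$, and exactly one bell rings at each of $\tau_0,\ldots,\tau_L$. Let $i_j$ be the owner of that bell. In the limit, $i_1,\ldots,i_L$ are independent with law $p$.

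Condition on the bells. Between rings, play follows the S-Algorithm. For $0\le j\le L$, put

$$v^j=\alpha^{\tau_j+1},\qquad x^j=r^{\tau_{j+1}}.$$

Lemma 2 is uniform in the state. So for each $\varepsilon$, with probability tending to 1, the agents settle within every gap and $(v^j,x^j)\in\Gamma_\varepsilon$ for all $j$.

By (2), the differences tested in step 4 at $\tau_{j+1}$ then lie between 0 and $2B\lambda^{W-C/(1-\lambda)}$. This bound tends to 0. Hence, for $1\le j\le L$, agent $i_j$ does tremble with probability tending to 1, and $v^j-(1,x^{j-1}_{-i_j})\to0$ in probability.

Let $\nu$ be any subsequential limit law of $r^t=x^L$. Pass to a further subsequence along which all the variables $i_j,v^j,x^j$ converge jointly in distribution. In the limit, almost surely,

$$v^j=(1,x^{j-1}_{-i_j})\quad\text{and}\quad(v^j,x^j)\in\Gamma_0\qquad(1\le j\le L).$$

By the first part of (3), an agent's coordinate is nonnegative from its first tremble onward. By the second part, $x^j=T_{i_j}x^{j-1}$ at every step after the first complete round.

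Run the tremble chain $y^j$ from a fixed point, using the same indices $i_j$. If the indices contain $M+1$ disjoint rounds, Lemma 3 gives $\|x^L-y^L\|\le\varepsilon$. As $L\to\infty$, the probability of this tends to 1, and the law of $y^L$ tends to $\mu$. Since $x^L$ has law $\nu$ for every $L$, we conclude that $\nu=\mu$.

(b) Choose times $t_k$ as in (a), and let $\varepsilon_k$ be the supremum of $|Ef(r^{t_k})-\int f\,d\mu|$ over initial states. By (a), $\varepsilon_k\to0$. By the Markov property, $E[f(r^{j+t_k})\mid\mathcal F_{j-1}]$ is within $\varepsilon_k$ of $\int f\,d\mu$ for every $j\ge1$.

Along each residue class of $j$ modulo $t_k+1$, the differences between $f(r^{j+t_k})$ and these conditional means are bounded martingale differences. Their averages tend to 0 almost surely. □

In an $m$-action game, for example, one may take $1-\lambda=m^{-n-1}$, $\eta=m^{-n-2}$, and $t=m^{n+3}$.

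### Singularity for Every Bargaining Problem

Since $N$ is strictly increasing, every coordinate of a point of $F^+$ is less than 1. Hence

$$\text{for }x\in F^+,\text{ the unique largest coordinate of }T_ix\text{ is the }i\text{th}. \tag{7}$$

In particular, the sets $T_iF^+$ are disjoint. We use this to rule out both atoms and a density. The argument shows that a density would force all the mass onto the Nash solution.

**Theorem 4.** *For every bargaining problem and all tremble rates, $\mu$ has no atoms and is singular with respect to surface measure on $F$.*

*Proof.* Choose a reference agent $o$ and put $z_j=\ln(x_j/x_o)$. The coordinates $(z_j)_{j\ne o}$ give a locally bi-Lipschitz bijection from $F^+$ to $\mathbb R^{n-1}$. Let vol denote Lebesgue measure in these coordinates. It has the same null sets as surface measure on $F^+$. It does not depend on $o$, because changing $o$ is a linear map with determinant $\pm1$.

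Take $o\ne i$. Then $T_i$ replaces $z_i$ by $\ln N(e^{z_1},\ldots,e^{z_n})$ and fixes the other coordinates. This map is Lipschitz. It is injective because $N$ is strictly increasing. Stationarity and (7) therefore give

$$\mu(T_iE)=p_i\,\mu(E)\qquad\text{for Borel }E\subset F^+. \tag{8}$$

The measure $\mu$ is carried by $\bigcup_iT_iF^+$. An atom of greatest mass would have the form $T_ix$, and by (8) the point $x$ would have greater mass. So there are no atoms.

Being convex and homogeneous, $N$ is differentiable at vol-almost every $x\in F^+$. At such a point the Jacobian of $T_i$ is

$$w_i(x)=x_i\,\partial_iN(x).$$

Euler's identity gives $\sum_iw_i(x)=1$. Convexity gives $w_i(x)\ge N(x)-N(0,x_{-i})>0$. By the area formula for injective Lipschitz maps (Evans & Gariepy 1992),

$$\int_{T_iE}h\,d\mathrm{vol}=\int_Eh(T_ix)\,w_i(x)\,d\mathrm{vol} \tag{9}$$

for every Borel $h\ge0$. Thus $E$ is null exactly when $T_iE$ is null. It follows that $T_i$ sends absolutely continuous measures to absolutely continuous measures, and singular measures to singular measures. The absolutely continuous part of $\mu$ is therefore stationary. By uniqueness, it is either zero or all of $\mu$.

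Suppose that $\mu$ has a density $h$, and put $g=1/h$. By (8) and (9), for $\mu$-almost every $x$,

$$g(T_ix)=\frac{w_i(x)}{p_i}\,g(x),\qquad\text{so}\qquad\sum_ip_i\,g(T_ix)=g(x).$$

Let $\psi(c)=c/(1+c)$, which is bounded and strictly concave for $c\ge0$. Jensen's inequality gives

$$\sum_ip_i\,\psi(g(T_ix))\le\psi(g(x)).$$

By stationarity, the two sides have the same $\mu$-integral. So equality holds $\mu$-almost everywhere. This forces $g(T_ix)=g(x)$, and hence $w_i(x)=p_i$, for all $i$.

At such a point, $\partial_iN(x)=p_i/x_i$. Convexity and homogeneity give $\sum_ip_iy_i/x_i\le N(y)=1$ for all $y\in F^+$. For $y\ne x$, it follows that

$$\sum_ip_i\ln\frac{y_i}{x_i}<\sum_ip_i\Big(\frac{y_i}{x_i}-1\Big)\le0.$$

So $\mu$-almost every $x$ is the unique Nash solution with weights $p$. This contradicts the absence of atoms. □

### Dividing a Dollar

When $F$ is the simplex, $T_ix=(1,x_{-i})/(2-x_i)$.

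Minkowski's function $?$ is the increasing homeomorphism of $[0,1]$ given on continued fractions by

$$?([0;c_1,c_2,\ldots])=2\sum_{j\ge1}(-1)^{j+1}2^{-(c_1+\cdots+c_j)}$$

(Salem 1943). It satisfies $?(z/(1+z))={?(z)}/2$ and $?(1-z)=1-{?(z)}$.

For $n=3$, the Rauzy gasket is the unique nonempty compact subset $\Lambda$ of the simplex with $\Lambda=T_1\Lambda\cup T_2\Lambda\cup T_3\Lambda$ (see Jurga 2023).

**Theorem 5.** *Let $F$ be the simplex.*

*(a) For $n=2$ and equal rates, $\mu(x_1\le z)={?(z)}$.*

*(b) For $n=3$ and any rates, the support of $\mu$ is the Rauzy gasket.*

*(c) For any $n$ and any rates, $\mu$-almost surely the largest share is at least $1/2$ and the $j$th largest is at most $2^{1-j}$.*

*Proof.* (a) The two maps send the first share $z$ to $z/(1+z)$ and $1/(2-z)$. In the coordinate $y={?(z)}$, the identities above turn these into $y/2$ and $(1+y)/2$. The uniform distribution is stationary for this pair. Uniqueness gives the claim.

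(b) The maps are continuous and every $p_i$ is positive. By stationarity, the support of $\mu$ satisfies the equation that defines $\Lambda$.

(c) Let $D$ be the set of divisions in which each share, listed in decreasing order, is at least the sum of all later shares. This set is closed and nonempty. The map $T_i$ deletes one entry of the list, puts 1 at the front, and rescales. So $T_iD\subset D$, and Theorem 2 gives $\mu(D)=1$. On $D$, each tail sum of the list is at most half the preceding one. □

Table 2 lists some values obtained from part (a). Although the two agents are identical, they very rarely come close to an even split.

| Range of agent 1's share | $[1/3,2/3]$ | $[0.40,0.60]$ | $[0.45,0.55]$ | $[0.48,0.52]$ |
|---|---|---|---|---|
| Limiting fraction of time | $1/2$ | $1/4$ | $3/64$ | $1/4096$ |

Table 2: Two SAwT agents with equal rates dividing a dollar.

### Fairness

We now return to general bargaining problems and identify the senses in which $\mu$ is fair.

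**Theorem 6.** *For every bargaining problem and all tremble rates, the following hold.*

*(a) There is a $\gamma>0$ such that $\int\ln x_i\,d\mu=-\gamma/p_i$ for every $i$.*

*(b) For $n=2$, agent $i$ receives more than its KS payoff with probability $p_i$ and less with probability $1-p_i$. For $n\ge3$, the KS solution lies outside the support of $\mu$.*

*(c) Suppose the problem is tight, and let $\mu_\Delta$ be the distribution for dividing a dollar with the same rates. There are random vectors $X\sim\mu$ and $Y\sim\mu_\Delta$ with $X\ge Y$ almost surely.*

*Proof.* (a) By (5), $\ln(T_jx)_i$ equals $\ln x_i-\ln N(1,x_{-j})$ if $j\ne i$, and equals $-\ln N(1,x_{-i})$ if $j=i$. All terms are integrable by Theorem 2. Stationarity gives

$$\int\ln x_i\,d\mu=(1-p_i)\int\ln x_i\,d\mu-\gamma,\qquad\gamma=\sum_jp_j\int\ln N(1,x_{-j})\,d\mu.$$

The constant $\gamma$ does not depend on $i$. It is positive because $N(1,x_{-j})>1$ on $F^+$.

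(b) By (7), agent $i$ has the unique largest coordinate with probability $p_i$. For $n=2$ and $x\in F$ with $x_1>x_2$, we have $bx_2<N(x)<bx_1$, so $x_2<1/b<x_1$. The case $x_2>x_1$ is symmetric.

For $n\ge3$, the support lies in the compact set $\bigcup_iT_iF$. If $T_ix=\mathbf 1/b$, then at least two coordinates of $x$ equal 1. This gives $N(x)>1$, so $x\notin F$.

(c) Tightness gives $N(e_i)=1$. Start both tremble chains at $e_1$ and use the same indices. Suppose their current points satisfy $x\ge y$, with $x\in F$ and $y$ in the simplex. Then

$$N(1,x_{-i})\le N(x)+(1-x_i)N(e_i)=2-x_i\le2-y_i.$$

So $T_ix\ge(1,y_{-i})/(2-y_i)$, and the order is preserved at every step. Any subsequential limit of the joint laws is the required coupling. □

In the original units, suppose that agent $i$ has fallback position $d_i$ and best payoff $h_i$. By part (a), the geometric mean of its gain under $\mu$ is

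$$(h_i-d_i)\,e^{-\gamma/p_i}.$$

With equal rates these are exactly the KS proportions, whatever the shape of the frontier. For example, on the frontier $x_2=1-x_1^2$ the agents have equal geometric means, while the symmetric Nash solution is $(1/\sqrt3,\,2/3)$. If one agent trembles twice as often as another, its normalized geometric mean is the square root of the other's. This is an exact counterpart, for SAwT, of the advantage that Napel (2003) observed numerically.

Part (c) says that dividing a dollar is the worst tight problem for all agents at once. With equal rates, each agent averages at least $1/n$. For two agents, $\mu(x_i\le z)\le{?(z)}$ for all $z$.

Moving among efficient outcomes has a cost, however. By Theorem 3, the limiting time-averaged payoff vector is $\bar x=\int x\,d\mu$.

**Theorem 7.** *(a) If $F$ contains no line segment, then $\bar x$ is strictly pareto dominated by a point of $K$.*

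*(b) In random games with payoff vectors uniform on the Euclidean unit ball, equal rates give*

$$\frac1n\le\bar x_i\le\frac{2+\sqrt2}{n},$$

*whereas the symmetric Nash solution and the KS solution give every agent $1/\sqrt n$.*

*Proof.* (a) Convexity gives $N(\bar x)\le1$. Suppose equality holds, and choose a linear function $\ell\le N$ with $\ell(\bar x)=1$. Then $\ell=1$ $\mu$-almost everywhere. Since $\mu$ has no atoms, $\ell=1$ at two distinct points of $F$. On the segment between them, $1=\ell\le N\le1$, so the segment lies in $F$. This is a contradiction. Hence $N(\bar x)<1$, and $\bar x+\varepsilon\mathbf 1\in K$ for some $\varepsilon>0$.

(b) Here $T_ix=(1,x_{-i})/\sqrt{2-x_i^2}$. The vector $(x_1^2,\ldots,x_n^2)$ therefore follows the tremble chain for a dollar. By Theorem 5(c), $\mu$-almost surely

$$1\le\sum_ix_i\le\sum_{j\ge1}2^{(1-j)/2}=2+\sqrt2.$$

By symmetry and the uniqueness of $\mu$, all the $\bar x_i$ are equal. □

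The same change of variables shows that the fractals do not depend on the special payoff matrix of a contract game. In two-agent random games on the unit disc with equal rates, the limiting fraction of time that an agent receives at most $z\in[0,1]$ is $?(z^2)$. For three agents on the ball, the support of the squared payoffs is the Rauzy gasket.

## Discussion

We have determined how satisficing agents share the gains from cooperation in games that approximate a bargaining problem. Started from their highest payoffs, S-Algorithm agents reach the KS solution. SAwT agents remain nearly efficient on almost every iteration, as Crandall and Goodrich intended. However, they tremble one at a time, and each tremble gives the trembling agent the largest normalized payoff. The result is a singular distribution that keeps the KS proportions in geometric mean, and whose average can be far from efficient.

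The theorems concern the limit of fine games, slow learning, and rare trembles. They also rely on (G2), which makes the fallback position independent of who is searching. That condition fails in the multiagent social dilemma, and in the version of the demand game that pays demands summing to less than one. Aspirations in those games need not relax along straight lines, and we have not determined their long-run distributions.
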